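# Recovering the Whole Pareto Front from Dominance Pairs: Two Objectives versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** To balance training time against energy in hybrid federated split learning, Yin, Chen and Tao train a discriminator on dominance pairs and use it to predict the Pareto front. A dominance label hides the objective values. For an incomparable pair, it also hides which solution wins which objective. In this paper, we ask how many such labels are needed to recover the whole front of convex, Lipschitz and coercive objectives in $d$ variables. For two objectives, we design a ray test that untangles them. With this test, $\mathrm{poly}(d,\log(1/\epsilon))$ queries minimize each objective separately, and $\tilde O(d^2/\epsilon)$ further queries give an $\epsilon$-Pareto set of $O(1/\epsilon)$ points. We prove that the factor $1/\epsilon$ is necessary, although $O(1/\sqrt\epsilon)$ scalar subproblems suffice when values are visible. For three objectives, no query budget is enough: an algorithm must output at least $\frac12(3\epsilon)^{-d}$ points in the worst case, while $O(\epsilon^{-2})$ points always suffice to represent the front.

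## I. Introduction

Design problems in edge learning often have conflicting costs, and the designer wants to see all the trade-offs before choosing one. For hybrid federated split learning (HFSL), Yin *et al.* [1] search for the time–energy front with a generative adversarial network. Its discriminator is supervised by *dominance pairs*, that is, pairs of solutions in which one dominates the other. Its generator is then trained to predict better solutions.

Objective values and dominance labels carry very different information. Values allow an algorithm to form weighted sums, to minimize one objective at a time, and to interpolate between known solutions. A label only reveals whether a move helps all objectives at once. Any move that trades one objective for another is reported as "incomparable", whichever way it goes. Labels therefore seem useful for approaching the front and useless for travelling along it.

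This raises a question that precedes any choice of network: *can the whole front be recovered from dominance labels, and how many are needed?* We answer it for convex objectives. The answer changes completely between two objectives, the number used in [1], and three.

### A. Related Work

Classifiers of dominance or Pareto rank serve as surrogates in several evolutionary algorithms [1]–[3], where they are evaluated experimentally. Teytaud [4] studies comparison-based complexity bounds for convergence to one Pareto point and to the whole Pareto set, under assumptions on the family of objectives. This is the closest earlier question that we know. We are not aware of an earlier polynomial bound for recovering the front of general convex objectives from dominance alone.

For a single objective, convex optimization from comparisons is well developed [5], [6]. Recent works treat preferences without an underlying function [7] and obtain near-optimal bounds for smooth functions [8]. However, all these models assume that any two points can be ranked. We use the membership-oracle algorithms of [9], [10] as subroutines. The difficulty is to construct such an oracle for *one* of the hidden objectives.

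When values are available, small approximate Pareto sets are studied in [11]. A convex front of two objectives can be approximated with $O(1/\sqrt\epsilon)$ scalar subproblems by the sandwich algorithm [12]. The last stage of our algorithm follows the classical constraint method [13]. Our ray test is inspired by order theory: an order defined by two rankings induces a transitive orientation of its incomparable pairs [14], and one oriented pair can force another that shares an endpoint [15]. We use convexity to construct points that force the orientation.

### B. Contributions and Outline

Our results are the following.

- We show that two convex objectives can be untangled by dominance queries. Each can be minimized with a number of queries polynomial in the dimension and in $\log(1/\epsilon)$, without smoothness or strong convexity.
- We determine the dependence on accuracy for the whole front of two objectives. It is $1/\epsilon$ up to logarithmic factors, which is the square of the dependence achievable with values.
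- We prove that with three objectives, no budget of dominance queries allows an output much smaller than a grid of the decision space.

Section II defines the query model, and Section III states the bounds. The algorithm is developed in Section IV, and Section V concludes. All proofs are in the appendices.

## II. System Model

### A. Dominance Queries

A solution is a point $x\in\mathbb R^d$, and its costs are $V(x)=(V_1(x),\dots,V_m(x))$. We write $x\preceq y$ if $V_i(x)\le V_i(y)$ for every $i$. A *query* submits two points $x,y$ and learns which of the relations $x\preceq y$ and $y\preceq x$ hold. If neither holds, the points are *incomparable*.

Norms are Euclidean, $B(c,\rho)$ is a closed ball, and $e_1,\dots,e_d$ is the standard basis. We denote the excess cost and the sublevel set of objective $i$ by

$$\Delta_i(x)=V_i(x)-\min V_i,\qquad K_i(y)=\{x:V_i(x)\le V_i(y)\}.$$

### B. Problem Formulation

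**Definition 1** ($\epsilon$-Pareto set). Let $0<\epsilon<1$. A set $Y$ is an $\epsilon$-Pareto set if every $x\in\mathbb R^d$ is *covered* by some $y\in Y$, meaning that $V_i(y)\le V_i(x)+\epsilon$ for all $i$.

This is the additive form of the notion in [11]. A *$(Q,N)$-algorithm* is a randomized adaptive algorithm that makes at most $Q$ queries and outputs at most $N$ points. On every instance satisfying the assumptions below, its output must be an $\epsilon$-Pareto set with probability at least $2/3$.

The output points need not have been queried. Prediction is therefore free, and $Q$ could in principle be much smaller than $N$.

## III. Query Complexity Analysis

### A. Assumptions

**Assumption 1** (Convexity). Each $V_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption 2** (Coercivity). There is a known $R\ge1$ such that $V_i(x)\ge V_i(0)+1$ for all $i$ and all $\|x\|\ge R$.

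A convex constraint set $\mathcal X$ with $0\in\mathcal X\subseteq B(0,\rho)$ can be included as a penalty. Under Assumption 1, the objectives $(V_i+2\,\mathrm{dist}(\cdot,\mathcal X))/3$ satisfy both assumptions with $R=2\rho+3$, and projection onto $\mathcal X$ increases none of them.

By convexity, $V_i(x)\ge V_i(0)+\|x\|/R$ when $\|x\|\ge R$. Hence every point with $\Delta_i(x)<1$ lies in $B(0,R)$, and

$$K_i(y)\subseteq B(0,3R^2)\quad\text{whenever }\|y\|\le3R.\tag{1}$$

We put $D=6R^2$ and $\Lambda=\log(2dR/\epsilon)$.

### B. Analysis of Upper and Lower Bounds

The first result finds both ends of the front.

**Theorem 1.** Let $m=2$. With $\mathrm{poly}(d,\Lambda)$ queries, one can find a set $C$, consisting of one point or of two incomparable points, such that with probability at least $0.95$,

$$\min_{x\in C}\Delta_1(x)\le\epsilon\quad\text{and}\quad\min_{x\in C}\Delta_2(x)\le\epsilon .$$

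*Proof.* See Appendix D.

**Theorem 2.** Let $m=2$. There is a $(Q,N)$-algorithm with

$$Q=O\!\left(\frac{d^2R\Lambda^3}{\epsilon}\right)+\mathrm{poly}(d,\Lambda),\qquad N\le\frac{8R}{\epsilon}+3 .$$

With probability at least $0.9$, its output is an $\epsilon$-Pareto set in which no point can be improved by more than $\epsilon$ in both objectives.

*Proof.* See Appendix E.

The next result shows that the factor $R/\epsilon$ in $Q$ cannot be reduced.

**Theorem 3.** Let $m=2$, $d\ge3$, $R\ge8$ and $Q_0=R/(12000\,\epsilon)$. Every $(Q,N)$-algorithm with $1\le Q\le Q_0$ satisfies

$$N\ge Q_0\,(Q_0/Q)^{d-2}.$$

In particular, $N=O(R/\epsilon)$ forces $Q=\Omega(R/\epsilon)$.

*Proof.* See Appendix F.

**Theorem 4.** Let $m\ge3$, $d\ge2$ and $R\ge7$. For every $Q$, every $(Q,N)$-algorithm satisfies

$$N\ge\tfrac12(3\epsilon)^{-d}.$$

This holds even if the objectives are promised to be strictly convex.

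*Proof.* See Appendix G.

### C. Discussion

With objective values, $O(\sqrt{R/\epsilon})$ scalar subproblems give a polygonal approximation of the front [12]. Convex combinations of neighboring solutions then form an $\epsilon$-Pareto set of $O(R/\epsilon)$ points at no further cost. Theorem 3 shows that labels do not support this kind of prediction. An increasing transformation can put a kink in an objective without changing any label, and the Pareto set can make a short, unseen detour at that kink. Once $Q\le Q_0$, each halving of the budget multiplies the lower bound on the output size by $2^{d-2}$.

For three objectives, gridding the values of two of them gives an $\epsilon$-Pareto set of $O((R/\epsilon)^2)$ points. Theorem 4 shows that labels cannot find a set of comparable size in high dimension. Two almost exactly opposed objectives make nearly all good solutions incomparable, and so they conceal the third.

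Some condition like Assumption 2 is needed even for two objectives. Suppose that solutions and queries are confined to the unit ball, with $d\ge2$ and $V(x)=(\langle\nu,x\rangle,-\langle\nu,x\rangle)$ for a uniformly random unit vector $\nu$. Almost surely, all queried pairs of distinct points are incomparable. A fixed output point covers $-\nu$ with probability at most $(2\epsilon)^{(d-1)/2}$, so exponentially many points are again required.

These results concern the information in the labels. The algorithm of [1] also uses values in its selection steps, and its HFSL problem is nonconvex, so we make no claim about its experimental performance.

## IV. Dominance-Based Front Recovery Algorithm

In this section $m=2$. If $p$ and $y$ are incomparable, then $p$ is strictly better in one objective $i$ and strictly worse in the other. We say that $p$ has *type $i$ at $y$*. Types are not observed.

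### A. Preliminary

A *membership test with tolerance $r$* for a convex body $K$ accepts only points of $K$, and accepts every $x$ with $B(x,r)\subseteq K$. Suppose that $B(c,\rho)\subseteq K\subseteq B(c,L)\subseteq\mathbb R^n$, where $c$ and $\rho\le1\le L$ are known. We use two published results.

1. *Rounding* ([9], Sections 4.3 and 4.4 and Theorem 4.6.1). A deterministic algorithm finds a point $z$ and an origin-centered ellipsoid $E$ with
$$z+\frac{E}{(n+1)\sqrt n}\subseteq K\subseteq z+E .$$
The number of tests and the required $\log(1/r)$ are polynomial in $n$ and $\log(2L/\rho)$.

2. *Linear optimization* ([10], Theorems 14 and 15). Let $\ell$ be a unit vector and $0<\theta<1/2$. A randomized algorithm makes $O(n^2\log^2(nL/(\rho\theta)))$ tests with tolerance $(\rho\theta/(nL))^{O(1)}$. With probability at least $1-\theta$, it returns a point within distance $\theta$ of $K$ at which $\langle\ell,\cdot\rangle$ is at most $\theta$ above its minimum on $K$.

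We sometimes run these algorithms without knowing whether their hypotheses hold. Every such run is stopped at its stated budget.

### B. Overall Framework

Algorithm 1 has two stages. The first evolves a population of at most two points towards the two ends of the front. The second uses the segment between these ends as a ruler for both objectives. The subroutines are described below, and the parameters $T$ and $\delta$ are set in Appendix D, with target accuracy $\alpha$.

**Algorithm 1: Front recovery from dominance queries**

1. Set $\alpha=\epsilon/4$ and $C=\{0\}$.
2. Repeat $T$ times:
   - Form the list $\{0\}\cup C\cup\bigcup_{x\in C}Z(x)$ using Lemma 2, and discard its points outside $B(0,R)$.
   - Add to each point an independent uniform vector from $[-\delta,\delta]^d$.
   - Select the new population $C$ from this list using Lemma 3.
3. If $|C|=1$, output $C$ and stop. Otherwise write $C=\{a,b\}$, and set $J=\lceil2R/\alpha\rceil$ and $w_j=a+\frac jJ(b-a)$ for $0\le j\le J$.
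4. Set $x=a$ and $l=0$. For $j=0,\dots,J$:
   - While $l<J$ and $\mathrm{Meet}(j,l+1)$ of Lemma 4 returns a point, replace $x$ by that point and increase $l$ by one.
   - Set $y_j=x$.

**Output:** $\{y_0,\dots,y_J,b\}$.

### C. Ray Test for Incomparable Pairs

Suppose that $p$ has type $i$ at $y$. Continue along the ray from $y$ through $p$ until the advantage in $V_i$ is almost used up. The resulting point nearly ties with $y$ in $V_i$. Two points that tie in one objective are comparable, so this operation turns an equality of types into an observable dominance relation.

**Lemma 1.** Let $\|y\|\le3R$ and $0<\xi<1$, and let $p,q$ be incomparable with $y$. There is a test $\mathrm{Same}(y;p,q)$, using $O(\log(2R/\xi))$ queries, with the following properties.

- If it accepts, then $p$ and $q$ have the same type at $y$.
- If both have type $i$ and $V_i(p),V_i(q)\le V_i(y)-\xi$, then it accepts.

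*Proof.* See Appendix A.

Define a test $\mathrm{Mem}(y,p;x)$ as follows. It accepts if $x\preceq y$. Otherwise, if both $p$ and $x$ are incomparable with $y$, it returns $\mathrm{Same}(y;p,x)$. In all other cases it rejects.

If $p$ has type $i$ at $y$, this test accepts only points of $K_i(y)$. If also $V_i(p)\le V_i(y)-\xi$, it accepts every $x$ with $V_i(x)\le V_i(y)-\xi$.

To convert this into a geometric tolerance, let $p$ be any point with $V_i(p)\le V_i(y)-\rho$. Then $B(p,\rho)\subseteq K_i(y)\subseteq B(p,D)$, and

$$B(x,r)\subseteq K_i(y)\quad\Longrightarrow\quad V_i(x)\le V_i(y)-\frac{\rho r}{2D}.\tag{2}$$

Indeed, $x'=x+\frac rD(x-p)$ lies in $K_i(y)$, we have $x=(Dx'+rp)/(D+r)$, and $r\le D$. Thus, when such a $p$ has type $i$, Mem with $\xi=\rho r/(2D)$ is a membership test with tolerance $r$ for $K_i(y)$. One incomparable pair gives access to a sublevel set of a single objective.

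### D. Solution Generation and Selection

The generation step produces a list that improves each objective. It does not reveal which entry improves which objective. Put $\kappa=(d+1)\sqrt d$.

**Lemma 2.** Let $\|x\|\le2R$ and $0<\eta,\delta<1$. With $\mathrm{poly}(d,\log(2R/(\eta\delta)))$ queries, one can construct a list $Z(x)$, of length bounded by such a polynomial, with the following property. For each $i$ with $\Delta_i(x)\ge\eta$, some $z\in Z(x)$ satisfies

$$\Delta_i(z)\le\frac{\kappa}{\kappa+1}\bigl(\Delta_i(x)+\delta\bigr).$$

*Proof.* See Appendix B.

Without selection, these lists would grow exponentially over the rounds. Call a finite set *$(\eta,\xi)$-separated* if $|V_i(x)-V_i(x')|\ge\xi$ for every $i$ and all distinct members $x,x'$ with $\Delta_i(x)\ge\eta$.

**Lemma 3.** Let $P\subseteq B(0,3R)$ be nonempty and $(\eta,\xi)$-separated. With $O(|P|\log(2R/\xi))$ queries, one can select $C\subseteq P$, consisting of one point or of two incomparable points, such that

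$$\min_C\Delta_i\le\max\{\eta,\min_P\Delta_i\},\qquad i=1,2.$$

*Proof.* See Appendix C.

### E. Sweeping the Front

Let $a,b\in B(0,R)$ be the pair in Step 3. For the analysis, name the objectives so that $V_1(a)<V_1(b)$ and $V_2(b)<V_2(a)$. The points $w_j$ supply thresholds for both objectives, and consecutive thresholds differ by at most $\alpha$.

**Lemma 4.** There is a procedure $\mathrm{Meet}(j,l)$, using $O(d^2\Lambda^3)$ queries, that either fails or returns a point $x$ with

$$V_1(x)\le V_1(w_j),\qquad V_2(x)\le V_2(w_l)+\alpha .$$

It fails with probability at most $1/(20(2J+1))$ if

$$V_1(w_j)\ge V_1(a)+\alpha,\quad V_2(w_l)\ge V_2(b)+\alpha,\quad K_1(w_j)\cap K_2(w_l)\ne\emptyset .\tag{3}$$

*Proof.* See Appendix E.

## V. Conclusion

We studied how much of a Pareto front can be learned from dominance labels. For two convex coercive objectives, a ray test makes the individual objectives accessible. Both ends of the front can then be found with polylogarithmic dependence on the accuracy. The whole front costs $1/\epsilon$ queries, up to logarithms and a polynomial in the dimension, and prediction cannot reduce this cost. For three objectives, no query budget guarantees a small approximation. We have not determined the optimal dependence on $d$. It also remains open whether Theorem 2 holds when only pairs with nearby objective values are labelled, as in the training set of [1].

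## Appendix A: Proof of Lemma 1

Let $p$ have type $i$ at $y$, and let $k$ be the other objective. On the half-line $\{p+t(p-y):t\ge0\}$, convexity gives $V_k\ge V_k(p)>V_k(y)$. Hence a point $x$ of this half-line satisfies $y\preceq x$ exactly when $V_i(x)\ge V_i(y)$.

This condition fails at $p$. By (1), it holds at distance $7R^2$ from $p$. Bisection finds a point $p'$ at which it fails, within distance $\xi$ of a point at which it holds. Therefore

$$V_i(y)-\xi\le V_i(p')<V_i(y),\qquad V_k(p')\ge V_k(p).\tag{4}$$

Construct $q'$ from $q$ in the same way. The test accepts if $q\preceq p'$ or $p\preceq q'$.

If $q\preceq p'$, then $V_i(q)<V_i(y)$, so $q$ has the type of $p$. The case $p\preceq q'$ is symmetric. This proves the first property.

For the second, assume by symmetry that $V_k(q)\le V_k(p)$. By (4), $V_k(q)\le V_k(p')$ and $V_i(q)\le V_i(y)-\xi\le V_i(p')$. Thus $q\preceq p'$. ∎

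## Appendix B: Proof of Lemma 2

Put $\rho=\delta\eta/(3R\sqrt d)$. Let $r\le1$ be a tolerance sufficient for rounding with radii $\rho$ and $D$, and put $\rho'=\rho r/(2D)$. For each of the $2d$ points $y=x\pm\delta e_l$, do the following.

1. Run the rounding algorithm with center $x$, radii $\rho$ and $D$, and the test that accepts $p$ exactly when $p\preceq y$.
2. For every point $p$ tested in that run that is incomparable with $y$, run the rounding algorithm again with center $p$, radii $\rho'$ and $D$, and the test $\mathrm{Mem}(y,p;\cdot)$. Its parameter $\xi$ is chosen as in Section IV-C for the margin $\rho'$ and the tolerance that this run requires.

The list $Z(x)$ consists of all centers returned. Since $\log(1/\rho')$ is polynomially bounded, so are the number of runs and the number of queries.

Fix $i$ with $\Delta_i(x)\ge\eta$. A minimizer $x^*$ of $V_i$ is within distance $3R$ of $x$. Any subgradient of $V_i$ at $x$ therefore has norm at least $\eta/(3R)$, and has a coordinate of absolute value at least $\eta/(3R\sqrt d)$. Consequently, one of the points $y$ satisfies $V_i(y)\ge V_i(x)+\rho$. Fix this $y$.

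The test in its first run accepts only points of $K_i(y)$. If it rejects no tested point $p$ with $B(p,r)\subseteq K_i(y)$, that run is a valid rounding run for $K_i(y)$.

Otherwise, let $p$ be such a rejected point. By (2), applied with the reference point $x$, we have $V_i(p)\le V_i(y)-\rho'$. Since $p\not\preceq y$, the point $p$ has type $i$ at $y$. The second run for this $p$ is then valid for $K_i(y)$.

In either case, $Z(x)$ contains a point $z$ with $z+E/\kappa\subseteq K_i(y)\subseteq z+E$. Hence $z'=z-(x^*-z)/\kappa$ belongs to $K_i(y)$. As $z=(x^*+\kappa z')/(\kappa+1)$,

$$\Delta_i(z)\le\frac{\kappa}{\kappa+1}\Delta_i(y)\le\frac{\kappa}{\kappa+1}\bigl(\Delta_i(x)+\delta\bigr).\qquad∎$$

## Appendix C: Proof of Lemma 3

We delete points one at a time without increasing $\max\{\eta,\min\Delta_i\}$ for either $i$. While at least three points remain, take any three. If two of them are comparable, delete the worse one, or either one in a tie.

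Otherwise, they can be named $x,y,z$, in an order unknown to the algorithm, so that

$$V_1(x)<V_1(y)<V_1(z),\qquad V_2(x)>V_2(y)>V_2(z).$$

Run Same at each of the three points, with the other two as arguments. By Lemma 1 and separation, the test at $y$ rejects, the test at $z$ accepts unless $\Delta_1(z)<\eta$, and the test at $x$ accepts unless $\Delta_2(x)<\eta$. There are three cases.

- *Two tests accept.* Delete the point whose test rejects. It is $y$, which is best in neither objective.
- *One test accepts.* Delete the point whose test accepts. By symmetry, suppose it is $z$. Then $\Delta_2(x)<\eta$ and $V_1(x)<V_1(z)$, and $x$ is retained.
- *No test accepts.* All three points have $\Delta_1<\eta$ and $\Delta_2<\eta$. Delete any one.

If the last two points are comparable, delete the worse one. Each deletion uses $O(\log(2R/\xi))$ queries. ∎

## Appendix D: Proof of Theorem 1

For target accuracy $\epsilon$, start from $C=\{0\}$ and run Step 2 of Algorithm 1 with

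$$\eta=\frac\epsilon2,\qquad\delta=\frac{\eta}{4(\kappa+1)\sqrt d},\qquad T=\bigl\lceil2(\kappa+1)\ln(R/\epsilon)\bigr\rceil .$$

Points outside $B(0,R)$ are dominated by $0$, so discarding them changes neither minimum over the list. The perturbed points lie in $B(0,2R)$.

We first show that the perturbed lists are separated. Let $u$ be a perturbed point, fix $i$ and a number $c$, and put $\sigma=\eta/(3R\sqrt d)$. Almost surely, $V_i$ is differentiable at $u$. If $\Delta_i(u)\ge\eta$, then $|\partial_lV_i(u)|\ge\sigma$ for some $l$, as in Appendix B.

On any line parallel to $e_l$, convexity confines the points with $\partial_lV_i\ge\sigma$ and $|V_i-c|<\xi$ to an interval of length $2\xi/\sigma$. The same holds for $\partial_lV_i\le-\sigma$. Therefore

$$\Pr\bigl[\Delta_i(u)\ge\eta,\ |V_i(u)-c|<\xi\bigr]\le\frac{2d\xi}{\sigma\delta}.$$

Apply this with $c=V_i(u')$, conditioning on another perturbed point $u'$. There are polynomially many pairs and rounds. For a suitable $\xi$ with $\log(1/\xi)=O(\Lambda)$, all the lists are thus $(\eta,\xi)$-separated with probability at least $0.95$. Assume this event.

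Let $A_i=\min_C\Delta_i$ before a round, and let $A_i'$ be its value after the round. If $A_i\ge\eta$, Lemmas 2 and 3 give

$$A_i'\le\max\Bigl\{\eta,\ \frac{\kappa}{\kappa+1}A_i+2\delta\sqrt d\Bigr\}\le\max\Bigl\{\eta,\ \Bigl(1-\frac1{2(\kappa+1)}\Bigr)A_i\Bigr\}.$$

If $A_i<\eta$, then $A_i'\le\eta+\delta\sqrt d\le\epsilon$, because the old population is put in the list. In both cases,

$$A_i'\le\max\Bigl\{\epsilon,\ \Bigl(1-\frac1{2(\kappa+1)}\Bigr)A_i\Bigr\}.$$

Initially $A_i\le R$, so $A_i\le\epsilon$ after $T$ rounds. Each round uses $\mathrm{poly}(d,\Lambda)$ queries. ∎

## Appendix E: Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** By convexity, $V_2(w_j)<V_2(a)$ for $j>0$. So if $a$ is incomparable with $w_j$, it has type 1 there. It follows that $\mathrm{Mem}(w_j,a;\cdot)$ accepts only points of $K_1(w_j)$, for every $j$. Likewise, $\mathrm{Mem}(w_l,b;\cdot)$ accepts only points of $K_2(w_l)$.

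Use these two tests to run the linear optimization algorithm, minimizing $\tau$ over

$$\tilde K=\{(x,x',\tau):x\in K_1(w_j),\ x'\in K_2(w_l),\ \|x-x'\|\le\tau\le2D\}.$$

We supply the center $(a,b,D)$, the radii $\alpha$ and $2D$, and the accuracy

$$\theta=\min\Bigl\{\frac{\lambda\alpha}{2},\frac1{20(2J+1)}\Bigr\},\qquad\text{where }\lambda=\frac{\alpha}{4R}.$$

From the result $(x,x',\tau)$, form $\hat x=(1-\lambda)x+\lambda a$ and $\hat x'=(1-\lambda)x'+\lambda b$. Return $\hat x$ if $\|\hat x-\hat x'\|\le\alpha$ and both $\mathrm{Mem}(w_j,a;\hat x)$ and $\mathrm{Mem}(w_l,b;\hat x')$ accept with $\xi=\lambda\alpha/2$. Otherwise, fail. Any returned point satisfies the two claimed inequalities. The cost is $O(d^2\Lambda^2)$ tests of $O(\Lambda)$ queries each.

Now suppose that (3) holds. Then $a$ has type 1 at $w_j$ and $b$ has type 2 at $w_l$, each with margin $\alpha$. By Section IV-C, the supplied radii are valid, and the two tests together with the explicit constraints form a valid membership test for $\tilde K$. The minimum of $\tau$ is $0$. So with probability at least $1-\theta$,

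$$V_1(x)\le V_1(w_j)+\theta,\qquad V_2(x')\le V_2(w_l)+\theta,\qquad\|x-x'\|\le4\theta .$$

Convexity gives $V_1(\hat x)\le V_1(w_j)+\theta-\lambda\alpha\le V_1(w_j)-\xi$, and similarly $V_2(\hat x')\le V_2(w_l)-\xi$. Moreover, $\|\hat x-\hat x'\|\le4\theta+2R\lambda\le\alpha$. All three checks pass. ∎

**Proof of Theorem 2.** Apply Theorem 1 with accuracy $\alpha=\epsilon/4$. The sweep calls Meet at most $2J+1$ times and outputs at most $J+2$ points, which gives the bounds on $Q$ and $N$. With probability at least $0.9$, the first stage succeeds and no call satisfying (3) fails. Assume this event.

If $C$ is a single point, it is within $\alpha$ of both minima and we are done. Otherwise, $\Delta_1(a)\le\alpha$ and $\Delta_2(b)\le\alpha$, so $a,b\in B(0,R)$.

For $j'\le j$, convexity gives $V_1(w_{j'})\le\max\{V_1(a),V_1(w_j)\}$. Hence, with $l$ the counter at the time $y_j$ is recorded,

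$$V_1(y_j)\le\max\{V_1(a),V_1(w_j)\},\qquad V_2(y_j)\le V_2(w_l)+\alpha .\tag{5}$$

We claim that

$$V_1(w_j)\ge V_1(a)+\alpha\quad\Longrightarrow\quad V_2(y_j)\le\min_{K_1(w_j)}V_2+4\alpha .\tag{6}$$

If $l=J$, then $\Delta_2(y_j)\le2\alpha$. Otherwise $\mathrm{Meet}(j,l+1)$ failed, so one of the last two conditions in (3) is violated. Then either $\Delta_2(w_{l+1})<2\alpha$ or $V_2(w_{l+1})<\min_{K_1(w_j)}V_2$. Since $V_2(y_j)\le V_2(w_{l+1})+2\alpha$, (6) follows.

To prove coverage, take any $x$ and put $c=\max\{V_1(x),V_1(a)+\alpha\}\le V_1(x)+2\alpha$. If $V_1(b)<c$, then $b$ covers $x$. Otherwise, let $j$ be the first index with $V_1(w_j)\ge c$. Then $j\ge1$, $x\in K_1(w_j)$ and $V_1(w_j)\le V_1(x)+3\alpha$. By (5) and (6), $y_j$ covers $x$.

Finally, we check each output point. The point $b$ is within $\alpha$ of $\min V_2$. If the hypothesis of (6) fails, then $\Delta_1(y_j)\le2\alpha$. If it holds, every $x$ with $V_1(x)\le V_1(y_j)$ lies in $K_1(w_j)$, and so has $V_2(x)\ge V_2(y_j)-\epsilon$. Thus no output point can be improved by more than $\epsilon$ in both objectives. ∎

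## Appendix F: Proof of Theorem 3

We construct instances with $R=8$ and accuracy $\epsilon'=8\epsilon/R$. Replacing $V(x)$ by $\frac R8V(8x/R)$ then gives the general case.

Write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$, and define

$$W_\pm(x)=|t\pm1|+\max\{\|u\|-1,0\}.$$

Put $M=12Q$ and $\delta=1/(8M)$. Choose $c$ uniformly from $\{(2k-1)/M:1\le k\le M\}$. Independently, choose $v$ uniformly from the unit ball of $\mathbb R^{d-1}$. With $s(x)=W_+(x)-c$, let

$$V_1=\tfrac15W_-,\qquad V_2=\tfrac15\max\{s,\ 3s,\ 2s+\delta\|u-v\|\}.$$

The functions $W_\pm$ are convex and $\sqrt2$-Lipschitz, so Assumption 1 holds. Also $W_\pm(x)\ge\|x\|-2$, $V_1(0)=1/5$ and $V_2(0)\le3/5$, so Assumption 2 holds with $R=8$.

The $M$ shells $\Sigma_c=\{x:|W_+(x)-c|<8\delta\}$ are disjoint. Outside $\Sigma_c$,

$$\delta\|u-v\|\le\delta(W_++2)\le\delta(|s|+4)\le|s|.$$

There $V_2=\frac15\max\{s,3s\}$, which is a strictly increasing function of $W_+$. A query with both points outside $\Sigma_c$ therefore receives the same answer as for the fixed instance $(W_-/5,W_+/5)$.

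Fix the random seed of the algorithm, run it on this fixed instance, and let $Y$ be its output. Its queries meet at most $2Q$ shells. So with probability at least $5/6$ over $c$, it also outputs $Y$ on the random instance.

Consider $x^*=(c-1,v)$, for which $V(x^*)=((2-c)/5,\,0)$. Suppose that $y=(t,u)$ covers $x^*$ with accuracy $\epsilon'$. Since $W_-+W_+\ge2$, the first objective gives $s(y)\ge-5\epsilon'$. The second then gives

$$s(y)\le5\epsilon',\qquad\|u-v\|\le\frac{15\epsilon'}{\delta}=\frac{11520\,\epsilon Q}{R}\le\frac{Q}{Q_0}\le1 .$$

In particular $5\epsilon'<8\delta$, so $y\in\Sigma_c$. A fixed point of $Y$ can thus cover $x^*$ for at most one value of $c$, and for a fraction at most $(Q/Q_0)^{d-1}$ of the vectors $v$. Averaging over the seed,

$$\frac23\le\frac16+\frac{N}{12Q}\Bigl(\frac Q{Q_0}\Bigr)^{d-1}.$$

Hence $N\ge6Q(Q_0/Q)^{d-1}\ge Q_0(Q_0/Q)^{d-2}$. For $d\ge3$ this implies $Q\ge Q_0^2/N$, which gives the last statement. ∎

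## Appendix G: Proof of Theorem 4

It suffices to treat $m=3$, since objectives may be repeated. Choose $\nu$ uniformly from the unit sphere and, independently, $v$ uniformly from the unit ball. Define

$$U_{1,2}(x)=\tfrac14\bigl(\pm\langle\nu,x\rangle+3\max\{\|x\|-3,0\}\bigr),\qquad U_3(x)=\tfrac12\max\{\|x-v\|,\ 2\|x\|-2\}.$$

For $0<\mu\le1/9$, put

$$V_i(x)=(1-\mu)U_i(x)+\mu\sqrt{1+\|x\|^2}.$$

These functions are strictly convex and satisfy both assumptions with $R=7$.

Consider the relation $x\preceq y$ for $x\ne y$. There are two cases.

- *$\|y\|>3$.* We have $U_3\le2$ on $B(0,3)$, and $U_3(x)=\|x\|-1$ outside it. Hence $V_3(x)\le V_3(y)$ exactly when $\|x\|\le\|y\|$. The relation does not depend on $v$.
- *$\|y\|\le3$.* The inequalities for $V_1$ and $V_2$ together require
$$|\langle\nu,x-y\rangle|\le\frac{4\mu}{1-\mu}\|x-y\|.\tag{7}$$
Unless (7) holds, the relation is false for every $v$.

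By rotation invariance, the probability $\pi(\mu)$ of (7) is the same for all pairs of distinct points, and it tends to $0$ with $\mu$. Choose $\mu$ so that $4^Q\pi(\mu)\le1/6$.

Fix the random seed. A query has four possible answers, so the decision tree of the algorithm contains fewer than $4^Q$ queries. With probability at least $5/6$ over $\nu$, none of its pairs of distinct points satisfies (7). For such $\nu$, the answers and the output do not depend on $v$.

On the other hand, $U_3(v)=0$, and so

$$V_3(y)-V_3(v)\ge\Bigl(\frac{1-\mu}{2}-\mu\Bigr)\|y-v\|\ge\frac{\|y-v\|}{3}.$$

A point covering $v$ must lie within distance $3\epsilon$ of it. For a fixed point, this has probability at most $(3\epsilon)^d$. Averaging over the seed gives $\frac23\le\frac16+N(3\epsilon)^d$, which is the claim. ∎
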